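# ON THE COMPOSITION OF MATRIX-MASKED DATA RELEASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matrix masking publishes the exact second moments of a data set without publishing its rows. We study how many such releases a population can sustain. There are $n$ individuals with $p$ variables each. One release covers everyone, and $k$ more cover independent random samples whose membership the adversary knows. For records with a joint density, when $p\to\infty$ and $n/p\gg\log n$, the releases pass from determining no record to determining every record, up to sign, at $k=(2+o(1))n/p$. For standard Gaussian records with $k,p\to\infty$ and $kp/n\to\alpha$, we give a polynomial-time attack that starts from an arbitrarily weak noisy copy of the data. It explains at least a fraction $\min\{1,(\alpha-1)_+\}$ of the variance of each record, up to any fixed tolerance. If the sample releases carry any fixed positive level of Gaussian noise, we find the exact limiting Bayes error and show that the attack attains it. The optimal fraction tends to the same curve as the noise and the side information vanish. Finally, for every fixed data set with nonzero rows, a semidefinite program recovers all records up to sign, with high probability, from $O(\kappa\log^3 n)$ exact releases. Here $\kappa$ is the largest ratio of size to rank among sets of rows.

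*Key words and phrases:* Matrix masking, composition, reconstruction attack, phase transition.

## 1. Introduction

The same people often take part in many studies. A method of disclosure control must therefore be judged on all the releases that involve a population. Ganta et al. [2008] showed that anonymized tables which look safe separately can fail when combined.

Random orthogonal matrix masking [Ting et al., 2008] publishes $AX$, where $X$ is the data matrix and $A$ is a secret random orthogonal matrix. Inference for linear models is unaffected. The triple matrix-masking procedure, TM², produces such a release without a trusted holder of the raw data [Wu et al., 2017]. Ding et al. [2020] analyzed one run of this procedure in two stages: which data sets remain possible, and what the posterior distribution reveals among them. They explicitly left repeated collections outside their analysis, and named composition as the advantage of differential privacy.

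This paper carries out both stages for repeated collections on independent random samples with known membership. Each release gives the sum of the matrices $x_ix_i^T$ over a sample. If the entries of these matrices were unrelated unknowns, as in the auditing of sum queries [Chin and Özsoyoglu, 1982], solving for all of them would take $n$ releases. We show that the correct scale is $n/p$.

- For data with a density, exact identification occurs at about $2n/p$ releases (Theorem 3.2).
- For Gaussian data, approximate reconstruction starts at $n/p$ releases, improves linearly, and is complete at $2n/p$, in the limit of weak noise and weak side information. A polynomial-time attack is optimal at every point (Theorem 3.3). This is our main result. The attack needs some side information, however weak. Optimality is proved for positive noise, however small.
- For an arbitrary data set with nonzero rows, one combinatorial parameter controls the number of releases, up to logarithmic factors (Theorem 3.6).

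The closest earlier attacks are linear. Dinur and Nissim [2003] recover one secret column from order $n$ noisy subset sums. Kasiviswanathan et al. [2013] recover one secret column from marginals or regression outputs when the other columns are known. Here all $p$ columns are secret and the equations are quadratic. Recent work gives reconstruction limits under differential privacy [Cairney-Leeming et al., 2026, Zhang et al., 2026]. Other work makes masking differentially private by adding noise or withholding rows [Ding et al., 2022, Moayedi et al., 2026]. We know of no earlier composition threshold or error formula for masked releases.

Mathematically, the adversary faces a tensor decomposition with one known factor [Sørensen and De Lathauwer, 2015], of rank proportional to $kp$. Message-passing theory for measurement matrices with independent entries [Berthier et al., 2020] does not apply, because all entries of a release share the same sampling weights. We combine the tree expansion of Bayati et al. [2015] with a count of matrix index cycles. Optimality then follows by an area argument, an idea we take from Méasson et al. [2008] and Deshpande et al. [2017].

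Section 2 describes the releases. Section 3 gives the results, and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2. Repeated Masked Data Collection

Let $X$ be an $n\times p$ matrix with rows $x_1^T,\dots,x_n^T$. Fix a sampling rate $\rho\in(0,1)$.

**Step 1.** The whole population $S_0=\{1,\dots,n\}$ is collected, and $A_0X$ is published.

**Step 2.** For $s=1,\dots,k$, a sample $S_s$ is drawn. It contains each individual with probability $\rho$, independently of everything else.

**Step 3.** The collection is run on each $S_s$, and $A_sX_{S_s}$ is published. The masks $A_s$ are independent and uniformly distributed on their orthogonal groups.

### 2.1. Setup of the Privacy Analysis

The adversary knows the samples and sees only the published matrices. It takes no part in any collection. Release $s$ determines
$$G_s=\sum_{i\in S_s}x_ix_i^T,$$
and its distribution depends on $X$ only through $G_s$. The adversary's information is therefore $(S_s,G_s)_{0\le s\le k}$. This information cannot distinguish $x_i$ from $-x_i$, although one known nonzero entry of the record would settle the sign.

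We also consider perturbed releases. Let $N,N_1,N_2,\dots$ be independent GOE matrices. These are symmetric, with independent centered Gaussian entries of variance $1/p$ above the diagonal and $2/p$ on it. At *noise level* $\sigma\ge0$, the adversary sees $G_0$ and
$$\tilde G_s=G_s+\sigma\sqrt{\rho(1-\rho)np}\;N_s,\qquad 1\le s\le k.$$
For standardized Gaussian data, this noise is about $\sigma$ times the sampling fluctuation of an entry. The case $\sigma=0$ is the exact release.

## 3. Theoretical Analysis of Composition

### 3.1. Notation and Technical Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $C$ depend only on $\rho$, and $n\ge2$. Let $a_i\in\{0,1\}^{k+1}$ record the samples containing individual $i$. The releases together form the tensor $\sum_i a_i\otimes x_ix_i^T$. Put
$$w_{si}=\frac{\mathbf 1\{i\in S_s\}-\rho}{\sqrt{\rho(1-\rho)}},\qquad 1\le s\le k.$$
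These weights are independent and bounded, with mean zero and variance one.

**Lemma 3.1.** *Let $\gamma=\max(\rho,1-\rho)$, let $L\ge1$ be an integer, and let $J$ be a fixed set of individuals. With probability at least $1-\gamma^L/(1-\gamma)$, the vectors $(a_i)_{i\in J}$ are linearly independent if $|J|\le k-L$, and they span $\mathbb R^{k+1}$ if $|J|\ge k+L$.*

*Proof.* We use the observation of Odlyzko [1988]. A subspace of codimension $d$ has $d$ coordinates that are determined by the others. It therefore contains a vector of independent Bernoulli$(\rho)$ entries with probability at most $\gamma^d$. Apply this to successive columns of the membership matrix in the first case, and to successive rows in the second. Then sum the geometric series. □

### 3.2. Restricted Support after Many Releases

There are $np$ unknowns and about $kp^2/2$ equations. This count alone proves nothing: a single release has enough equations when $p\ge2n$, yet it leaves a full orthogonal orbit. The next theorem shows that the count is correct for random samples.

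**Theorem 3.2.** *Let $p\ge2$, let $X$ have a Lebesgue density, and let the releases be exact. With $L=\lceil C\log n\rceil$ for a sufficiently large $C$, each of the following holds with probability at least $1-1/n$.*

*(a) If $k\ge2\lceil n/(p-1)\rceil+L$, then every data set with the same releases has rows $\pm x_1,\dots,\pm x_n$.*

*(b) If $(p+2)\lceil(k+L)/2\rceil<n$, then for every $i$, every vector sufficiently close to $x_i$ is row $i$ of a data set with the same releases.*

*Proof.* The derivative of the release map is
$$(h_i)\longmapsto\sum_i a_i\otimes(x_ih_i^T+h_ix_i^T). \tag{3.1}$$
A lower bound on its rank at one data set holds at almost every data set. We evaluate it at coordinate vectors, a standard device for secant varieties [Draisma, 2008].

(b) Fix $i$. Among the other individuals choose $p+2$ disjoint groups of size $\lceil(k+L)/2\rceil$. By Lemma 3.1 and a union bound over $i$ and pairs of groups, we may assume that the $a_j$ in any two groups span $\mathbb R^{k+1}$. Give group $c\le p$ the record $e_c$, and give the last two groups the all-ones record. Groups $c$ and $d$ generate all changes in the off-diagonal entry $(c,d)$. The last two groups generate all changes of the diagonal, modulo off-diagonal entries. Thus (3.1) is onto even with $h_i=0$, for almost every $X$. The implicit function theorem gives (b).

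(a) Write $X=(X^-,y)$, where $y$ is the last column, and let $x_i^-$ be the rows of $X^-$. Divide the individuals into $p-1$ groups of size at most $\lceil n/(p-1)\rceil$. By Lemma 3.1, we may assume that the $a_j$ in any two groups are independent. Give group $c$ the record $e_c$. Reading off coordinates shows that the following hold at this data set, and hence for almost every $X^-$:

1. The derivative (3.1), in $p-1$ variables, is injective.
2. For each $i$, the tensors $a_j\otimes x_j^-$ with $j\ne i$, together with $a_i\otimes e_1,\dots,a_i\otimes e_{p-1}$, are independent.

Let $f$ be the release map in $p-1$ variables, and let $B$ be the set where its derivative is not injective. The semialgebraic set $f(B)$ has dimension less than $n(p-1)$. Off $B$, the map $f$ is locally an embedding, so $f^{-1}(f(B))$ is a null set. For almost every $X^-$, the fiber of $f$ through $X^-$ therefore consists of isolated points, and it is countable.

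Put $U(X^-)=\operatorname{span}\{a_i\otimes x_i^-\}$. It has dimension $n$ by property 2. If $(X',y')$ has the same releases as $X$, then $X'$ lies in the countable fiber and
$$\sum_i y_i\,a_i\otimes x_i^-=\sum_i y_i'\,a_i\otimes x_i'\in U(X'). \tag{3.2}$$
For almost every $y$, this forces $U(X^-)\subseteq U(X')$. The two spaces are then equal, since $\dim U(X')\le n$. Property 2 gives $x_i'=c_ix_i^-$ for scalars $c_i$. Property 1, applied to $h_i=(c_i^2-1)x_i^-$, gives $c_i=\pm1$. Finally, (3.2) gives $y_i'=c_iy_i$. □

### 3.3. Information Leakage before Exact Identification

Part (b) does not prevent the posterior from concentrating near the true records. We now measure this concentration. Throughout this subsection the $x_i$ are independent $N(0,I_p)$ vectors, and
$$k\to\infty,\qquad p\to\infty,\qquad kp/n\to\alpha\in(0,\infty).$$
No other relation between $k$ and $p$ is assumed.

The adversary also holds a noisy copy $z_i=\sqrt\beta\,x_i+\sqrt{1-\beta}\,\xi_i$ of each record. Here the $\xi_i$ are independent $N(0,I_p)$ vectors and $0<\beta<1$. Alone, this copy explains a fraction $\beta$ of the variance.

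Put $t=\beta/(1-\beta)$, and consider the equation
$$t\,\frac{1-q}{q}+\frac{\alpha(1-q)}{\sigma^2+1-q^2}=1. \tag{3.3}$$
The second term equals $\alpha/\{1+q+\sigma^2/(1-q)\}$, so the left side strictly decreases on $(0,1)$. Let $q_*$ be the unique root in that interval. There is no root exactly when $\sigma=0$ and $\alpha\ge2$, and then we set $q_*=1$.

**Theorem 3.3.** *Assume the Gaussian setting above, with fixed $\beta\in(0,1)$.*

*(a) For every $\sigma\ge0$ and $\epsilon>0$, there is a polynomial-time estimator such that, for each individual $i$,*
$$\limsup\frac{E|\hat x_i-x_i|^2}{p}\le1-q_*+\epsilon,\qquad 
\limsup\frac{E\|\hat x_i\hat x_i^T-x_ix_i^T\|_F^2}{p^2}\le1-q_*^2+\epsilon .$$

*(b) For every $\sigma>0$, the minimum of $p^{-1}E|\hat x_i-x_i|^2$ over all estimators converges to $1-q_*$.*

As $\beta,\sigma\to0$, the left side of (3.3) tends to $\alpha/(1+q)$. Hence
$$q_*\longrightarrow\begin{cases}0,&\alpha\le1,\\ \alpha-1,&1\le\alpha\le2,\\ 1,&\alpha\ge2.\end{cases} \tag{3.4}$$
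When $\sigma=0$, the value $q_*$ is at least the right side of (3.4) for every $\beta>0$. In particular, the efficient attack reaches arbitrarily small error at the same threshold as Theorem 3.2.

**Corollary 3.4.** *Let $\sigma>0$, and suppose the adversary has no side information. Every unit vector $\hat u$ computed from the releases satisfies $\limsup p^{-1}E\langle\hat u,x_i\rangle^2\le(\alpha-1)_+$.*

We now describe the attack. Put $u_i=x_i/\sqrt p$, $v_i=z_i/\sqrt p$ and $P_i=u_iu_i^T$. The adversary computes
$$T_s=\frac{\tilde G_s-\rho G_0}{p\sqrt{\rho(1-\rho)}}=\sum_jw_{sj}P_j+\sigma\sqrt{n/p}\,N_s .$$
It chooses polynomials $g_0,g_1,\dots$, starts from $m^0_{i\to s}=\sqrt\beta\,v_i$, and iterates
$$Y^r_{i\to s}=\frac1k\sum_{s'\ne s}w_{s'i}\Big(T_{s'}-\sum_{j\ne i}w_{s'j}\,m^r_{j\to s'}(m^r_{j\to s'})^T\Big),\qquad 
m^{r+1}_{i\to s}=g_r(Y^r_{i\to s})\,v_i . \tag{3.5}$$
After a fixed number $r$ of rounds, it outputs $\hat x_i=\sqrt p\,m^r_{i\to1}$. Each round subtracts the current estimates of everyone else and then filters what remains.

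A *test polynomial* $F$ is a polynomial in a matrix $Y$ and the rank-one matrices $bc^T$, with $b,c\in\{u_1,v_1\}$, in which every monomial has at least one rank-one factor. The next result says that the remainder in (3.5) behaves like fresh Gaussian noise.

**Proposition 3.5.** *For fixed polynomials $g_0,g_1,\dots$ and each fixed $r$, the limit*
$$\varepsilon_r=\lim E\|P_1-m^r_{1\to1}(m^r_{1\to1})^T\|_F^2$$
*exists. With $\tau_r^2=(\sigma^2+\varepsilon_r)/\alpha$, every test polynomial satisfies*
$$E\operatorname{tr}F(Y^r_{1\to1})-E\operatorname{tr}F(P_1+\tau_rN)\longrightarrow0 .$$

Appendix A proves the proposition. Appendices B and C prove Theorem 3.3 and Corollary 3.4.

### 3.4. Arbitrary Data Sets

We finally drop all assumptions on the distribution of the records. For a fixed matrix $X$ with nonzero rows, define
$$\kappa=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\frac{|S|}{\operatorname{rank}X_S}.$$
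If $n\ge p$ and every $p$ rows are independent, then $\kappa=n/p$.

**Theorem 3.6.** *Let $X$ be any matrix with nonzero rows, and let the releases be exact.*

*(a) If $k\ge C\kappa\log^3n$, then with probability at least $1-1/n$ over the samples, the semidefinite system*
$$M_i\succeq0\quad(1\le i\le n),\qquad\sum_{i\in S_s}M_i=G_s\quad(0\le s\le k) \tag{3.6}$$
*has the unique solution $M_i=x_ix_i^T$.*

*(b) If $k+1<\kappa$, then for every choice of samples, every neighborhood of $X$ contains two data sets that have the same releases and differ by more than row signs.*

Part (a) uses no side information and no bound on the sizes of the records. The proof is in Appendix D.

## 4. Discussion and Conclusions

Under random sampling, a population can sustain a number of masked releases of order $n/p$. Each added variable brings $n$ unknowns but about $kp$ equations, so richer surveys use up the protection sooner. This loss comes from the published matrices themselves. It cannot be repaired by making the collection protocol more secure.

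The results have limits. The adversary must know who was sampled. The error formula assumes Gaussian records, and the attack that attains it needs $\beta>0$. Theorem 3.3(b) is proved for every fixed $\sigma>0$, but not for $\sigma=0$. For exact releases we have the attack and the identification threshold, and we do not exclude a better approximate reconstruction when $\alpha<2$. Corollary 3.4 concerns the reconstruction of records and is not a differential privacy guarantee.

## Appendix A. Proof of Proposition 3.5

Implied constants here may depend on all the fixed parameters and polynomials. We use induction on $r$. Direct calculation gives $\varepsilon_0=1-\beta^2$. Assume that $\varepsilon_r$ exists.

**Step 1: a bound on traces.** A *word* is a product of matrices $N_s$ and rank-one letters $bc^T$ with $b,c\in\{u_j,v_j\}$. Call $j$ the owner of such a letter. Suppose a word has $I+1\ge1$ distinct owners. We claim that
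$$E\operatorname{tr}(\text{word})=O(p^{-I}). \tag{A.1}$$
The same holds for the product of the traces of two words that share an owner and have $I+1$ owners in total.

Condition on the $N_s$. If there are $\ell$ rank-one letters, the expression is a product of $\ell$ bilinear forms in $2\ell$ Gaussian vectors. Wick's formula sums over pairings of these vectors in which partners have the same owner.

For each pairing, form the graph whose vertices are the $\ell$ pairs and whose edges are the bilinear forms. It is a union of cycles. Its contribution is $O(p^{-\ell})$ times one trace of a product of matrices $N_s$ for each cycle. Merging vertices with the same owner takes $\ell-I-1$ identifications and makes the graph connected. So there are at most $\ell-I$ cycles. Each trace is at most $p$ times a product of norms $\|N_s\|$, and these norms have bounded moments of every order. This proves the claim.

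**Step 2: the expansion.** Put $\alpha_n=kp/n$ and $D^r_{j\to s}=P_j-m^r_{j\to s}(m^r_{j\to s})^T$. Then
$$Y^r_{i\to s}=\frac1k\sum_{s'\ne s}w_{s'i}^2P_i+\frac1k\sum_{s'\ne s}\sum_{j\ne i}w_{s'i}w_{s'j}D^r_{j\to s'}+\frac{\sigma}{\sqrt{\alpha_nk}}\sum_{s'\ne s}w_{s'i}N_{s'} . \tag{A.2}$$
Each weight $w$ comes with a factor $k^{-1/2}$.

Expand $\operatorname{tr}F(Y^r_{1\to1})$ down to round zero. Each term is a product of weights times the trace of a word. It is indexed by a labelled tree, of one of finitely many shapes, rooted at individual 1. An occurrence of $Y$ at an individual node creates one of three kinds of branch, in the order of (A.2):

- a *stub*, which is a release node joined by a double edge;
- a *record branch*, which is a release node followed by one individual node;
- a *noise branch*, which is a release node carrying $N_{s'}$.

Each edge represents one weight. The exclusions in (A.2) ensure that the labels along a path from the root never backtrack. Every individual node owns a letter of the word, because every monomial of $F$, and of $D_{j\to s}$, contains a rank-one letter of its own individual.

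Group the labellings by their pattern of equal labels. Suppose a pattern has $I$ distinct individuals other than 1, $R$ distinct releases, and $h$ weight factors. It has $(1+o(1))n^Ik^R$ labellings. The weights are independent of the letters. By (A.1), the total contribution of the pattern is
$$O(n^Ik^Rk^{-h/2}p^{-I})=O(k^{I+R-h/2}). \tag{A.3}$$

Let $H$ be the connected simple graph obtained by identifying nodes with equal labels. The expectation vanishes unless every edge of $H$ is used at least twice. In that case $I+R\le h/2$. Equality holds exactly when $H$ is a tree and each edge is used twice. Call these the *tree patterns*. For them the expected product of weights is one. All other patterns together contribute $o(1)$.

By Step 1, these conclusions also hold for a product of two test traces.

**Step 3: the tree patterns.** A non-backtracking path in a tree is simple. In a tree pattern, the identification of labels therefore preserves distance from the root.

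A stub at the root uses its edge twice, so it shares its release label with no other branch. It contributes $P_1$ with total weight $1+o(1)$. The other branches at the root are matched in pairs by their release labels. Different pairs lie in different subtrees of $H$. Their letters are thus independent of each other and of $(u_1,v_1)$.

A record branch must be paired with a record branch leading to the same individual, since otherwise an edge would be used once. Noise branches are paired with noise branches.

By independence and multilinearity, each pair enters only through the expected tensor product of its two subwords. The counts $n^Ik^R$ factor over the pairs. Hence, up to $o(1)$, the expectation is obtained by writing $Y=P_1+\Gamma$ and applying Wick's rule to $\Gamma$ with covariance tensor
$$\frac{\sigma^2}{\alpha_n}E[N\otimes N]+\frac nkK. \tag{A.4}$$
Here $K$ is the sum of the tree patterns in the expansion of $E[D\otimes D]$, with $D=D^r_{1\to1}$. The factor $n/k$ comes from $kn$ choices of the shared labels and four factors $k^{-1/2}$.

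**Step 4: the covariance.** The law of the letters is invariant under simultaneous orthogonal conjugation. Therefore
$$K_{ab,cd}=\gamma_1\delta_{ad}\delta_{bc}+\gamma_2\delta_{ac}\delta_{bd}+\gamma_3\delta_{ab}\delta_{cd}.$$
By Step 2, the three full contractions of $K$ equal $E\operatorname{tr}D^2$, $E\operatorname{tr}DD^T$ and $E(\operatorname{tr}D)^2$, up to $o(1)$. The first two tend to $\varepsilon_r$, and the third is bounded. The first contraction is $p^2\gamma_1+p\gamma_2+p\gamma_3$, and the others are analogous. It follows that $p^2\gamma_1$ and $p^2\gamma_2$ tend to $\varepsilon_r$, while $p^2\gamma_3=O(1)$. Thus (A.4) equals
$$\frac1p\Big[(\tau_r^2+o(1))\delta_{ad}\delta_{bc}+(\tau_r^2+o(1))\delta_{ac}\delta_{bd}+O(1)\delta_{ab}\delta_{cd}\Big].$$

A Wick term with $d$ pairs carries a factor $p^{-d}$. We start with one trace, and each contraction adds at most one index cycle. At least one final cycle contains a rank-one letter. So at most $d$ cycles contribute a factor $p$, and the term is bounded. A contraction with $\delta_{ab}\delta_{cd}$ only deletes its two letters and adds no cycle. Terms containing one are $O(1/p)$.

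What remains is, up to $o(1)$, the Wick expansion of $E\operatorname{tr}F(P_1+\tau_rN)$. Each of its terms is a nonpositive power of $p$ times a moment of inner products of $u_1$ and $v_1$, so it converges. Taking $F=(P_1-g_r(Y)v_1v_1^Tg_r(Y))^2$ shows that $\varepsilon_{r+1}$ exists. □

## Appendix B. Proof of Theorem 3.3(a)

We first choose a filter for $Y=uu^T+N/\theta$, where $\theta>0$ and $(u,v)=(u_1,v_1)$. Let $J_\theta$ be the operator on $\ell^2(\{0,1,\dots\})$ with ones next to the diagonal, $\theta$ in position $(0,0)$, and zeros elsewhere. Its spectrum is $[-2,2]$, together with $\theta+1/\theta$ when $\theta>1$.

Tridiagonalize $N$ starting from $u/|u|$. The diagonal entries are $N(0,2/p)$, and the off-diagonal entries are $\chi_{p-j}/\sqrt p$ for $j\ge1$ [Dumitriu and Edelman, 2002]. For a polynomial $f$, it follows that
$$u^Tf(\theta Y)u\to\langle e_0,f(J_\theta)e_0\rangle.$$
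The semicircle law gives $p^{-1}\operatorname{tr}f(\theta Y)\to\langle e_0,f(J_0)e_0\rangle$. Also, $v-\sqrt\beta u$ is Gaussian and independent of $(u,N)$. For $m=f(\theta Y)v$, we obtain
$$\langle u,m\rangle\to a=\sqrt\beta\,\langle e_0,f(J_\theta)e_0\rangle,\qquad 
|m|^2\to b=\beta|f(J_\theta)e_0|^2+(1-\beta)|f(J_0)e_0|^2. \tag{B.1}$$
These limits hold in probability, and all moments are bounded. The expected squared errors for $u$ and $uu^T$ therefore tend to $1-2a+b$ and $1-2a^2+b^2$.

Let $q=q^+(\theta)$ be the unique root in $(0,1)$ of
$$t\,\frac{1-q}{q}+\theta^2(1-q)=1. \tag{B.2}$$
Put $y=\theta(1-q)$. Equation (B.2) gives $\theta y<1$, and hence $y^2=\theta y(1-q)<1$. Thus $\zeta=y+1/y$ lies above the spectra of $J_\theta$ and $J_0$. On these spectra, polynomials uniformly approximate
$$f(x)=\frac{\sqrt\beta}{\theta(1-\beta)}\cdot\frac1{\zeta-x}.$$
For $c\in\{0,\theta\}$, direct multiplication gives
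$$(\zeta-J_c)^{-1}e_0=\frac{y}{1-cy}\,(1,y,y^2,\dots).$$
Substituting this $f$ into (B.1) and using (B.2), we find
$$a=\frac{t(1-q)}{1-\theta^2(1-q)}=q,\qquad b=\frac{q^2+t(1-q)^2}{1-y^2}=q .$$
So polynomial filters achieve errors arbitrarily close to $1-q^+(\theta)$ and $1-q^+(\theta)^2$.

Now define
$$q_0=\beta,\qquad q_{r+1}=q^+\!\left(\sqrt{\frac{\alpha}{\sigma^2+1-q_r^2}}\right).$$
The function $q^+$ is continuous and increasing, with $q^+(0)=\beta$. Hence $q_r$ increases. Its limit is either $1$ or a root of (3.3), and in both cases it is at least $q_*$.

Both errors are traces of test polynomials. By Proposition 3.5 and continuity, for each fixed $r$ we can choose $g_0,\dots,g_{r-1}$ so that the limiting errors of (3.5) are arbitrarily close to $1-q_r$ and $1-q_r^2$. Take $r$ large. The number of rounds and the polynomials do not depend on $n,p,k$, so the running time is polynomial. All individuals have the same expected errors by symmetry. □

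## Appendix C. Proofs of Theorem 3.3(b) and Corollary 3.4

Fix $\sigma>0$, and write $q(\alpha,t)$ for the root of (3.3). The side information is equivalent to $Z_t=\sqrt tX+\Xi$, with $\Xi$ standard Gaussian. Let $\mathcal D_s$ denote the samples and noisy releases numbered $1,\dots,s$. Define
$$m_n(t)=\frac{E\|X-E[X\mid Z_t,G_0,\mathcal D_k]\|_F^2}{np},\qquad 
\mathcal I_n(t)=\frac{I(X;\mathcal D_k\mid Z_t,G_0)}{np}.$$
Let $m_n^0(t)$ be the corresponding error without $\mathcal D_k$. By symmetry, $m_n(t)$ is the minimum in Theorem 3.3(b). We bound $\mathcal I_n$ from both sides.

**The lower bound.** If $\Xi$ is independent of $(X,V)$, the identity of Guo et al. [2005] states that
$$\frac d{dt}I(X;Z_t\mid V)=\frac12E\|X-E[X\mid Z_t,V]\|_F^2.$$
The chain rule then gives, for $0<t<t'$,
$$\frac12\int_t^{t'}\big(m_n^0(r)-m_n(r)\big)\,dr=\mathcal I_n(t)-\mathcal I_n(t')\le\mathcal I_n(t). \tag{C.1}$$

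Given $Z_r$, the matrix $X$ is a multiple of $Z_r$ plus independent Gaussian entries of variance $1/(1+r)$. Reverse the sign of its component orthogonal to the column space of $Z_r$. This preserves its conditional law and preserves $G_0$. That component therefore has mean zero given $(Z_r,G_0)$, and
$$m_n^0(r)\ge\frac{1-p/n}{1+r}. \tag{C.2}$$
Here $p/n\to0$, because $k\to\infty$.

**The upper bound.** Reveal the releases one at a time. Put
$$\bar P_j=E[P_j\mid Z_t,G_0,\mathcal D_{s-1}],\qquad d_{n,s}=E\|P_1-\bar P_1\|_F^2\le3.$$
The new weights are independent of $X$ and of the past, so
$$E\Big\|\sum_jw_{sj}(P_j-\bar P_j)\Big\|_F^2=n\,d_{n,s}.$$
The noise in $T_s$ is an isotropic Gaussian in a space of dimension $p(p+1)/2$. Its expected squared norm is at least $n\sigma^2$. By the Gaussian maximum entropy bound, release $s$ contributes information at most
$$\frac{p(p+1)}4\log(1+d_{n,s}/\sigma^2).$$
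If $sp/n\to a>0$, part (a) gives $\limsup d_{n,s}\le1-q(a,t)^2$. Summing over $s$ and using the reverse Fatou lemma,
$$\limsup\mathcal I_n(t)\le\Phi(t):=\frac14\int_0^\alpha\log\Big(1+\frac{1-q(a,t)^2}{\sigma^2}\Big)da . \tag{C.3}$$

**The bounds meet.** The function $q(a,t)$ is smooth, since the left side of (3.3) has a strictly negative derivative in $q$. Rewrite that equation as
$$\frac q{1-q}-a\,c(q)=t,\qquad c(q)=\frac q{\sigma^2+1-q^2}.$$
Differentiation gives $\partial_aq=c(q)\partial_tq$. Since $q(0,t)=t/(1+t)$,
$$\Phi'(t)=-\frac12\int_0^\alpha\partial_aq\,da=-\frac12\Big(\frac1{1+t}-\big(1-q(\alpha,t)\big)\Big).$$
Moreover, $\Phi(t)\to0$ as $t\to\infty$. Combining (C.1)–(C.3) yields
$$\limsup\int_t^{t'}\big(1-q(\alpha,r)-m_n(r)\big)\,dr\le2\Phi(t').$$

The integrand is bounded, and by part (a) its pointwise lower limit is nonnegative. By Fatou's lemma, we may shorten the interval to $[t,t+h]$ without changing the bound. Let $t'\to\infty$. Since $m_n$ is nonincreasing,
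$$\liminf m_n(t)\ge\frac1h\int_t^{t+h}\big(1-q(\alpha,r)\big)\,dr .$$
Letting $h\to0$ and using part (a) proves (b). □

*Proof of Corollary 3.4.* Supply side information of strength $\beta$, and use the estimator $\hat x_i=\beta^{-1/2}\langle\hat u,z_i\rangle\hat u$. Its expected squared error is
$$p-E\langle\hat u,x_i\rangle^2+(1-\beta)/\beta.$$
Part (b) gives $\limsup p^{-1}E\langle\hat u,x_i\rangle^2\le q_*$ for every $\beta>0$. As $\beta\to0$, any positive limit $q$ of $q_*$ satisfies $1\le\alpha/(1+q)$ by (3.3). □

## Appendix D. Proof of Theorem 3.6

For (b), choose $S$ with $|S|>(k+1)\operatorname{rank}X_S$. The tensors $a_i\otimes x_i$, $i\in S$, are dependent. So $\sum_ic_i\,a_i\otimes x_i=0$ for some $c\ne0$. For any $y\ne0$, the data sets with rows $x_i+c_iy$ and $x_i-c_iy$ have the same releases. Where $c_i\ne0$, their rows differ by more than a sign. Take $y$ small.

For (a), we use a change of variables in the manner of Forster [2002]. We then build a dual certificate by the golfing method of Gross [2011], as used for phase retrieval by Candès et al. [2013].

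**Step 1: a change of variables.** The equation for $G_0$ confines every $M_i$ to the row space of $X$. We may therefore assume that $p=\operatorname{rank}X\le n$. For $B\succ0$, put
$$\phi(B)=\sum_i\log(x_i^TBx_i)-2\kappa\log\det B+\operatorname{tr}B.$$

The theorem of Edmonds [1965] says that a family of vectors splits into $d$ independent sets whenever every subfamily has size at most $d$ times its rank. Our rows thus split into $\lceil\kappa\rceil<2\kappa$ independent sets. For each such set $J$, Hadamard's inequality and eigenvalue interlacing give
$$\prod_{i\in J}x_i^TBx_i\ge\det(X_JX_J^T)\prod_l\min\{\lambda_l(B),1\}.$$
Hence $\phi(B)\to\infty$ when an eigenvalue of $B$ tends to zero or infinity. At a minimizer,
$$\sum_i\frac{x_ix_i^T}{x_i^TBx_i}=2\kappa B^{-1}-I.$$
Uniqueness in (3.6) is unaffected by replacing each $x_i$ with $B^{1/2}x_i$. After this replacement, the unit vectors $u_i=x_i/|x_i|$ and the projections $P_i=u_iu_i^T$ satisfy
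$$\sum_iP_i\preceq2\kappa I. \tag{D.1}$$

**Step 2: one batch of releases.** For a tuple $R=(R_1,\dots,R_n)$ of symmetric matrices, put
$$\|R\|_*=\|[R_1,\dots,R_n]\|=\Big\|\sum_iR_i^2\Big\|^{1/2}.$$
Then $\|R\|_*\le\|R\|_F\le\sqrt n\,\|R\|_*$. Let $\Pi$ be the orthogonal projection given by $(\Pi R)_i=R_i-(I-P_i)R_i(I-P_i)$. Its range $\mathcal T$ has dimension $np$.

For a fixed $R$ and a batch of $b$ releases, define
$$V_s=\sum_jw_{sj}R_j,\qquad(\mathcal HR)_i=\frac1b\sum_sw_{si}V_s,\qquad Z=\mathcal HR-R.$$
Note that $EZ=0$.

Take $h=10\log n$. For independent signs $\epsilon_j$ and fixed matrices $B_j$ of dimensions at most $n$, the noncommutative Khintchine inequality [Lust-Piquard and Pisier, 1991] gives
$$\Big(E\Big\|\sum_j\epsilon_jB_j\Big\|^h\Big)^{1/h}\le C\sqrt h\,\max\Big\{\Big\|\sum_jB_jB_j^T\Big\|,\Big\|\sum_jB_j^TB_j\Big\|\Big\}^{1/2}.$$
By symmetrization, $\|V_s\|$ has $L^h$ norm at most $C\sqrt h\,\|R\|_*$. Symmetrization and Minkowski's inequality also show that centering and averaging $b$ independent copies of a random matrix multiplies its $L^h$ operator norm by at most $C\sqrt{h/b}$.

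Apply this to $w_{si}V_s$, and to $V_s[w_{s1}u_1,\dots,w_{sn}u_n]$. The latter has norm at most $C\sqrt\kappa\,\|V_s\|$ by (D.1). Markov's inequality shows that, except with probability $(n+1)n^{-10}$,
$$\max_i\|Z_i\|\le\frac{Ch}{\sqrt b}\|R\|_*,\qquad\|[Z_1u_1,\dots,Z_nu_n]\|\le Ch\sqrt{\frac\kappa b}\,\|R\|_* .$$
Since $(\Pi Z)_i=P_iZ_i+Z_iP_i-P_iZ_iP_i$, we have
$$\|\Pi Z\|_*\le2\sqrt{2\kappa}\max_i\|Z_i\|+\|[Z_1u_1,\dots,Z_nu_n]\|.$$
For $b=\lceil C\kappa\log^2n\rceil$ with $C$ large, these bounds give
$$\|\Pi Z\|_*\le\tfrac12\|R\|_*,\qquad\max_i\|Z_i\|\le\frac{\|R\|_*}{8\sqrt{2\kappa}}. \tag{D.2}$$

**Step 3: uniqueness.** Use $L=\lceil5\log_2n\rceil$ disjoint batches, with operators $\mathcal H_l$. For a fixed $R\in\mathcal T$, set
$$R^0=R,\qquad R^{l+1}=R^l-\Pi\mathcal H_lR^l,\qquad Y=\sum_{l<L}\mathcal H_lR^l.$$
Each batch is independent of its input. When (D.2) holds at every step,
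$$\|\Pi Y-R\|_F\le n^{-4}\|R\|_*,\qquad\max_i\|(Y-\Pi Y)_i\|\le\frac{\|R\|_*}{4\sqrt{2\kappa}}.$$
By a union bound, with probability at least $1-1/n$ this holds both for $R=(P_i)_i$ and for every member of a fixed orthonormal basis of $\mathcal T$.

Let $(M_i)$ solve (3.6), and put $\Delta_i=M_i-x_ix_i^T$. Then $\sum_i\Delta_i=0$ and $\sum_iw_{si}\Delta_i=0$ for all $s$, so $\langle Y,\Delta\rangle=0$. Each matrix $(\Delta-\Pi\Delta)_i=(I-P_i)M_i(I-P_i)$ is positive semidefinite. Let $\eta$ be the sum of their traces. For each of the chosen $R$,
$$|\langle R,\Delta\rangle|\le\|R\|_*\Big(n^{-4}\|\Pi\Delta\|_F+\frac\eta{4\sqrt{2\kappa}}\Big). \tag{D.3}$$

The basis has at most $n^2$ members. Applying (D.3) to them gives $\|\Pi\Delta\|_F\le n^{-3}\|\Pi\Delta\|_F+n\eta/4$, and hence $\|\Pi\Delta\|_F\le n\eta/2$.

For $R=(P_i)_i$, we have $\langle R,\Delta\rangle=-\eta$ and $\|R\|_*\le\sqrt{2\kappa}\le\sqrt{2n}$. Now (D.3) gives
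$$\eta\le\Big(\frac{n^{-5/2}}{\sqrt2}+\frac14\Big)\eta\le\frac38\eta.$$
Thus $\eta=0$ and $\Pi\Delta=0$, so $\Delta=0$. □
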